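# The Weight Bound of a ReLU Feed-Forward Network Is Its Effective Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Depth lets a ReLU network approximate smooth functions with very few nodes, while statistical theory often controls the network through the product $M$ of the $\ell^1$ norms of its layers. We ask how much of the benefit of depth survives this control. With $N$ nodes and $L$ layers, the best error for a quadratic target is $\exp(-\Theta(D\ln(1+N/D)))$, where $D=\min(L,M)$, and the lower bound holds for every non-affine $\mathcal C^2$ target. Hence a fixed $M$ permits only a polynomial rate, however deep the network is. For every non-affine, infinitely differentiable target and all large $M$, this rate is $N^{-\Theta(M)}$.

**Keywords:** Approximation Rate, Depth, Path Norm, Sieve Estimators, Rectified Linear Unit

**JEL classification:** C14; C45.

## 1 Introduction

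Little is known about what depth achieves in a rectified linear unit (ReLU) network when both the number of nodes and the norm of the weights are limited. Yet a sieve estimator built from such networks is subject to both limits at once.

Without a norm bound, the role of depth is well understood. A network with $N$ nodes in one hidden layer approximates $x^2$ with error of order $N^{-2}$. If the nodes are spread over many layers, the error becomes exponentially small in $N$, see Yarotsky (2017). Multiplication, polynomials and smooth functions are then built from this squaring network. Conversely, counting linear pieces shows that a fixed depth allows only a polynomial rate, see Telgarsky (2016), Yarotsky (2017), and Safran and Shamir (2017).

Fallahgoul, Franstianto, and Loeper (2019) study a sieve in which the parameters entering each node are bounded in $\ell^1$ norm. The product of these bounds over the layers, which we call the *budget*, appears beside the network size in their growth conditions. They fix the depth for consistency. For asymptotic normality they let it grow, in order to use Yarotsky's rates, and at that point they replace the budget by a clipping level on the output. This leaves two questions. Firstly, can growing depth deliver its fast rates while the budget stays bounded? Secondly, if it cannot, how much budget does a given rate require? Counting pieces answers neither, since rescaling the output changes the budget and leaves the pieces as they are.

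The closest earlier works give particular constructions. Jiao, Wang, and Yang (2023) observe that Yarotsky's network reaches error $\varepsilon$ with a budget polynomial in $1/\varepsilon$. They use instead a shallow squaring network with budget $3$ and error of order $N^{-2}$, as do Li and Yang (2026). Beknazaryan (2021) obtains an exponential rate for $x^2$ at bounded path norm by changing the activation to the absolute value, but gives no lower bound for ReLU. Huster, Chiang, and Chadha (2018) prove that the budget bounds the total variation of the derivative along a line, a condition that $x^2$ meets with a constant budget. Other works address statistical complexity (Neyshabur, Tomioka, and Srebro, 2015; Golowich, Rakhlin, and Shamir, 2018), the function spaces generated by the constraint (Nakhleh and Nowak, 2026), or the tradeoff between size and parameter magnitude (Li, Shen, Yang, and Zhang, 2026). A bound on each weight separately does not prevent exponential rates, see Elbrächter, Perekrestenko, Grohs, and Bölcskei (2021).

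We obtain three results. Firstly, we prove that a network with budget $M$, of any depth, obeys the same lower bound as a network with about $M$ layers. This holds for every non-affine $\mathcal C^2$ target. To our knowledge, no earlier result excluded an exponential rate for $x^2$ at a large constant budget.

Secondly, for quadratic targets we match the lower bound over the whole range of size, depth and budget, up to constants in the exponent. In particular, a squaring network of size $\mathcal O(\ln(1/\varepsilon))$ needs a budget of order $\ln(1/\varepsilon)$, and this budget suffices.

Finally, for every non-affine smooth target, the exponent of the best polynomial rate is of order $M$. With one input it is of order $M/\int|f_0''|$, with absolute constants.

Section 2 describes the networks and Section 3 the approximation problem. Section 4 contains the theorems and their consequences for sieves. Section 5 gives a numerical illustration, and Section 6 lists open questions.

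## 2 ReLU feed-forward network

A network takes an input $\boldsymbol x\in[0,1]^d$, sets $h_{0,k}=x_k$, and computes
$$h_{u,j}=\Big(\sum_{k=1}^{H_{u-1}}\gamma_{u,j,k}\,h_{u-1,k}+\gamma_{u,j,0}\Big)_+,\qquad 1\le u\le L,\quad 1\le j\le H_u,$$
where $t_+=\max(t,0)$ and $H_0=d$. The output $f=h_{L+1,1}$ is given by the same formula without the positive part. The *depth* is $L$, and the *size* is the number of hidden nodes $H_1+\dots+H_L$. The *budget* is
$$M^*:=\prod_{u=1}^{L+1}M_u,\qquad M_u:=\max\Big(1,\ \max_j\sum_{k=0}^{H_{u-1}}|\gamma_{u,j,k}|\Big).$$
Since each $M_u$ may equal one, or be arbitrarily close to one, a bounded budget does not restrict the depth.

The *path norm* $K$ is the sum, over all paths from an input to the output, of the absolute value of the product of the weights on the path. It ignores the biases, and $K\le M^*$. Our lower bounds assume only a bound on $K$, and our constructions bound $M^*$. The results therefore hold for either quantity.

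**Notation:** $\|\cdot\|_p$ is the norm of $L^p([0,1]^d)$. For an interval $I$, $|I|$ is its length and $aI$ is the concentric closed interval of length $a|I|$. The *dyadic intervals of generation* $j\ge0$ are $[i2^{-j},(i+1)2^{-j}]$, $0\le i<2^j$. The space $\mathcal C^\infty([0,1]^d)$ consists of restrictions of smooth functions on $\mathbb R^d$. Positive constants $c,C$ may change from line to line.

## 3 The setting

Let $f_0$ be the target function in a regression $y_i=f_0(\boldsymbol x_i)+\epsilon_i$. For integers $N,L\ge1$ and real $M\ge1$, let $\mathcal F(N,L,M)$ be the set of functions computed with size at most $N$, depth at most $L$ and budget at most $M$. A sieve is a sequence of such sets. Its approximation error is
$$E_p(N,L,M):=\inf_{f\in\mathcal F(N,L,M)}\|f-f_0\|_p .$$
The rates are expressed through
$$\Phi(N,D):=D\ln(1+N/D),\qquad D\ge1 .$$
This function increases in both arguments, and
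$$\ln(1+N)\le\Phi(N,D)\le\min\big(N,\ \sqrt{ND},\ D\ln(1+N)\big).\tag{3.1}$$

An affine target is represented exactly by a small network, so we exclude it.

**Assumption 3.1** (Curved Target). *$f_0\in\mathcal C^2([0,1]^d)$, and $f_0$ is not affine.*

In constructions it is convenient to track the budget node by node. Give each input *cost* $1$. Give an affine expression $b+\sum_kw_kh_k$, and also its positive part, the cost $|b|+\sum_k|w_k|\operatorname{cost}(h_k)$. The cost of a network is the cost of its output.

**Remark 3.1** (Rescaling; cf. Neyshabur, Tomioka, and Srebro (2015)). *A network of cost at most $M$, where $M\ge1$, can be rescaled to have budget at most $M$.*

Indeed, a node of cost zero vanishes and can be given zero parameters. Divide every other hidden node by its cost, and multiply its outgoing weights by that cost. Each hidden row then has $\ell^1$ norm at most one, and the norm of the output row is the cost of the network.

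Three rules follow from the definition. Cost is subadditive under linear combinations. Substituting expressions of cost at most $c\ge1$ for the inputs multiplies it by at most $c$. Copying a nonnegative value to the next layer does not change it, so networks can be padded to a common depth.

## 4 Main results

We state the lower bound first, then two matching upper bounds, and then the consequences for sieves. The proofs are collected in Appendix A.

### 4.1 Lower bound

**Theorem 4.1.1** (Effective Depth). *Under Assumption 3.1 there is a constant $C$, depending only on $f_0$, such that every network of size at most $N$, depth at most $L$ and path norm at most $M$ satisfies*
$$\|f-f_0\|_1\ \ge\ \exp\big(-C\,\Phi(N,\min(L,M))\big).$$
*In particular, $E_1(N,L,M)\ge(1+N)^{-CM}$ for every $L$.*

The bound in terms of $L$ is the known counting argument. The bound in terms of $M$ rests on an inequality for networks with one input. Measure how far $f$ is from affine on an interval $I$ by the mean oscillation of its slope,
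$$\omega_f(I):=\min_{a\in\mathbb R}\frac1{|I|}\int_I|f'-a| .$$

**Remark 4.1.1** (Huster, Chiang, and Chadha (2018)). *If a network with one input has budget at most $M$, then $f'$ has total variation at most $2M$.*

Thus the sum of $\omega_f(I)$ over any *one* generation of dyadic intervals is at most $2M$. We prove that, outside a small exceptional family, the sum over *all* generations is larger by only a logarithmic factor.

**Theorem 4.1.2** (Curvature Across Scales). *There are absolute constants $c_0,C_0>0$ with the following property. Let $f$ be computed by a network with one input, size at most $N$, path norm $K$ and any depth. For every $R\ge1$ there is a family $\mathcal B$ of dyadic intervals such that*
$$\sum_{I\in\mathcal B}|I|\le C_0Ne^{-c_0R}\qquad\text{and}\qquad\sum_{I\notin\mathcal B}\omega_f(I)\le192\,KR .$$
*Both sums run over dyadic intervals of all generations.*

A function within $\varepsilon$ of a curved target must contribute a fixed amount at each of about $\ln(1/\varepsilon)$ generations. Taking $R$ of order $\ln N$ then bounds $\ln(1/\varepsilon)$ by a multiple of $M\ln N$.

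**Remark 4.1.2.** The proofs of both theorems allow connections between non-adjacent layers. They also cover the bounded networks of Fallahgoul, Franstianto, and Loeper (2019). Clipping the output to $[a,b]$ replaces $f$ by $b-(b-a-(f-a)_+)_+$, which adds two nodes and leaves the path norm unchanged.

### 4.2 Sharp rate for quadratic targets

**Theorem 4.2.1** (Size, Depth and Budget). *Let $f_0$ be a polynomial of degree exactly two. There are $c,C>0$, depending only on $f_0$, such that for all $N,M\ge C$, all $L\ge1$ and all $1\le p\le\infty$,*
$$e^{-C\Phi(N,D)}\le E_p(N,L,M)\le e^{-c\Phi(N,D)},\qquad D=\min(L,M).$$

The upper bound comes from the following lemma.

**Lemma 4.2.1.** *For integers $q\ge2$ and $k\ge1$ there is a network $S_{q,k}:[0,1]\to[0,1]$ with $2k-1$ hidden layers of $q+1$ nodes each and cost at most $16k$, such that*
$$0\le S_{q,k}(x)-x^2\le q^{-2k}/4 .$$

The function $S_{q,k}$ is the sawtooth expansion of Yarotsky (2017), in a wide form like that of Lu, Shen, Yang, and Zhang (2021). The point of the lemma is its realization. Each sawtooth must multiply the path norm by no more than $q^2$, because any extra constant factor would compound over the $k$ stages.

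**Remark 4.2.1.** With the absolute value as activation, Beknazaryan (2021) approximates $x^2$ within $\varepsilon$ using bounded path norm and $\mathcal O(\ln^2(1/\varepsilon))$ nodes. By Theorem 4.1.1, ReLU networks of bounded path norm need a power of $1/\varepsilon$ nodes. Under a norm bound the two activations are therefore exponentially far apart, although $|t|=t_++(-t)_+$.

### 4.3 Rate for smooth targets

**Theorem 4.3.1** (Order of Approximation). *Let $f_0\in\mathcal C^\infty([0,1]^d)$ be non-affine. There are $c,C,M_0>0$, depending only on $f_0$, with the following property. For each $M\ge M_0$ there are $L_M$ and $N_M$ such that*
$$N^{-CM}\le E_p(N,L,M)\le N^{-cM}\qquad\text{for all }L\ge L_M,\ N\ge N_M,\ 1\le p\le\infty .$$
*If $d=1$, then $c$ and $C$ can be taken to be absolute constants divided by $\int_0^1|f_0''|$.*

Composing squaring networks multiplies their costs, so the usual route through polynomials does not give a budget linear in the exponent. The next lemma avoids this loss. On short intervals, the Taylor terms of degree three and higher have such small coefficients that their cost is negligible.

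**Lemma 4.3.1.** *For each integer $k\ge2$ there is a constant $C_k$ such that the following holds. Let $g\in\mathcal C^{k+1}([0,1])$, $B=\max_{0\le s\le k+1}\|g^{(s)}\|_\infty$, and let $q\ge2$ be an integer. Some network of depth at most $C_k$ and size at most $C_kq^2$ approximates $g$ uniformly within $C_kBq^{-k}$, at cost at most*
$$|g(0)|+|g'(0)|+25k\int_0^1|g''|+C_kB/q .$$

### 4.4 Consequences for sieve estimation

**Corollary 4.4.1.** *Let $f_0\in\mathcal C^\infty([0,1]^d)$ be non-affine, let $a>0$, and put $D_n=\min(L_n,M_n)$.*

*(i) Suppose that an estimator $\hat f_n\in\mathcal F(N_n,L_n,M_n)$ satisfies $\|\hat f_n-f_0\|_2=\mathcal O_{\mathbb P}(n^{-a})$. For large $n$, we have $D_n\ge c\ln n/\ln\ln n$ if $N_n$ is bounded by a power of $\ln n$, and $D_n\ge c\ln n$ if $N_n=\mathcal O(\ln n)$.*

*(ii) Given $L_n$ and $M_n$, there are sizes $N_n=n^{o(1)}$ with $E_2(N_n,L_n,M_n)=\mathcal O(n^{-a})$ if and only if $D_n\to\infty$.*

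*(iii) Let $\mathcal R_n(M)$ be the infimum of $\|f-f_0\|_2^2+W/n$ over networks of any architecture and budget at most $M$, where $W$ is the number of parameters. There are $c,C$, depending only on $f_0$, such that for each $M\ge M_0$ and all large $n$,*
$$n^{-1+c/M}\le\mathcal R_n(M)\le n^{-1+C/M}.$$

Up to logarithms, $\mathcal R_n(M)$ is the usual risk bound obtained by balancing approximation error against parameter count, as in Barron (1994). With a fixed budget, no choice of depth brings this bound to a nearly parametric rate.

## 5 Numerical illustration

Table 1 evaluates the formulas of Lemma 4.2.1 for $q^k=2^{12}$; no simulation is involved. All six networks compute the same function, namely the linear interpolant of $x^2$ at the multiples of $2^{-12}$, whose error is $2^{-26}$.

**Table 1:** Six realizations of one approximation of $x^2$.

| $k$ | $q$ | Depth | Size | Budget at most |
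|---|---|---|---|---|
| 1 | 4096 | 1 | 4097 | 16 |
| 2 | 64 | 3 | 195 | 32 |
| 3 | 16 | 5 | 85 | 48 |
| 4 | 8 | 7 | 63 | 64 |
| 6 | 4 | 11 | 55 | 96 |
| 12 | 2 | 23 | 69 | 192 |

Most of the saving in size comes from the first few increments of the budget. For Yarotsky's realization of this function, the budget bound of Jiao, Wang, and Yang (2023) is $\frac43((7/4)^{13}-1)\approx1924$.

## 6 Summary and future research

For curved targets, the budget of a ReLU network limits its approximation rate in the same way as its depth does. The resulting rate is sharp for quadratic targets at every size, depth and budget above a constant, and for all non-affine smooth targets at a large fixed budget.

Three questions remain. Our constants in the lower bound are far too large for numerical use, and the exact constant in the exponent $M/\int|f_0''|$ is unknown. We do not know which targets beyond quadratics satisfy Theorem 4.2.1 over the full range. Finally, Corollary 4.4.1(iii) concerns a risk bound. A matching lower bound on the actual risk of least squares would also require a lower bound on its variance in large networks.

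## A Proofs

### Proof of Theorem 4.1.2

We represent the kinks of every node by particles that move as they pass through the network. Step 2 shows that curvature at a given scale must be paid for by nearby particles of a certain kind. Steps 3 and 4 show that one particle can pay at only $\mathcal O(R)$ scales.

The motion in Step 1 is one-dimensional balayage, as in Chacon and Walsh (1976). Its conservation of mass is the mechanism behind Remark 4.1.1. Step 3 is a standard packing argument in the manner of John and Nirenberg (1961); compare the mean porous sets of Koskela and Rohde (1997). Throughout, $\eta=2^{-20}$.

**Step 1: Particles.** Let the input node compute $h_{\rm in}(t)=\min(1,t_+)$ for $t\in\mathbb R$. This changes nothing on $[0,1]$. Every node $\nu$ now computes a continuous function $h_\nu$ with finitely many linear pieces, constant on $(-\infty,0]$ and on $[1,\infty)$. For such a function $h$ and a Lipschitz function $\psi$, put
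$$\langle\psi,h\rangle:=-\int_{\mathbb R}\psi'h' .$$

Write a hidden node as $h_\nu=(a_\nu)_+$, with $a_\nu=\sum_\kappa\gamma_{\nu\kappa}h_\kappa+\gamma_{\nu0}$. If $a_\nu<0$ everywhere, raise its bias until $\max a_\nu=0$. This changes neither $h_\nu$ nor $K$. Let $Z_\nu$ be the boundary of $\{a_\nu<0\}$. It is a finite subset of $[0,1]$, and $h_\nu=0$ on $Z_\nu$.

Define a Markov kernel $P_\nu$ on $\mathbb R$ as follows.

- A point $y$ with $a_\nu(y)\ge0$ stays where it is.
- A point $y$ in a bounded component of $\{a_\nu<0\}$ jumps to one of the two endpoints, with probabilities that give mean $y$.
- A point in an unbounded component jumps to the finite endpoint.

Thus $P_\nu\psi$ is obtained from $\psi$ by taking the chord on each bounded component and a constant on each unbounded one. In particular, $P_\nu$ does not increase Lipschitz constants. Moreover,
$$\langle\psi,h_\nu\rangle=\langle P_\nu\psi,a_\nu\rangle=\sum_\kappa\gamma_{\nu\kappa}\langle P_\nu\psi,h_\kappa\rangle .\tag{A.1}$$
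To see the first equality, note that the two integrands agree almost everywhere on $\{a_\nu\ge0\}$. On a bounded component of $\{a_\nu<0\}$, the function $(P_\nu\psi)'$ is constant and $a_\nu'$ has integral zero. On an unbounded component, $(P_\nu\psi)'=0$.

For the output node, let $P_{\rm out}$ be the identity and $Z_{\rm out}=\emptyset$, so that (A.1) holds there too. Put $Z_{\rm in}=\{0,1\}$.

A *particle* is a pair $\xi=(z,\lambda)$, consisting of a node $\lambda$, its *label*, and a *position* $z\in Z_\lambda$. There are finitely many particles. The kernel $\hat P_\nu$ moves the position by $P_\nu$. It changes the label to $\nu$ if a jump occurs, and otherwise keeps it. Let $\beta_{\rm in}$ give mass one to each of $(0,{\rm in})$ and $(1,{\rm in})$, and define positive measures recursively by
$$\beta_\nu:=\sum_\kappa|\gamma_{\nu\kappa}|\,\beta_\kappa\hat P_\nu .\tag{A.2}$$
The total mass of $\beta_{\rm out}$ is $2K$. Since $\langle\psi,h_{\rm in}\rangle=\psi(0)-\psi(1)$, induction using (A.1) gives
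$$|\langle\psi,h_\nu\rangle|\le\int|\psi(z)|\,d\beta_\nu\qquad\text{for every node }\nu .\tag{A.3}$$

Call an integer $j\ge0$ *porous* for $\xi=(z,\lambda)$ if $[z-3\cdot2^{-j},\,z+3\cdot2^{-j}]$ contains an open interval of length $\eta2^{-j}$ that misses $Z_\lambda$. As $Z_\lambda$ is finite, all large $j$ are porous. Let $j^*$ be the least porous integer that is at least $j$, and set
$$\zeta_j(\xi):=2^{-(j^*-j)/2}\in(0,1].$$
For a given network, these numbers are bounded away from zero. Since $j^*$ is nondecreasing in $j$,
$$\zeta_i\le2^{(i-j)/2}\zeta_j\qquad\text{for }i\ge j.\tag{A.4}$$

**Step 2: A local inequality.** We claim that
$$|\langle\psi,h_\nu\rangle|\le3r\int_{z\in3I}\zeta_j\,d\beta_\nu\tag{A.5}$$
for every node $\nu$, every closed interval $I\subset\mathbb R$ of length $r=2^{-j}$ with $j\ge0$, and every 1-Lipschitz $\psi$ that vanishes outside $I$.

Let $A$ be the least constant that can replace $3$ in all these inequalities, for the given network. It is finite, by (A.3), the bound $|\psi|\le r/2$, and the positive lower bound on $\zeta_j$. It suffices to show that $A\le3/2+A/2$.

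Fix $\nu$, $I$ and $\psi$. Call a node $\kappa$ *dense* if every open interval of length $\eta r$ inside $3I$ meets $Z_\kappa$. The input and output nodes are not dense. Consider all directed paths $\pi=(\kappa,\nu_1,\dots,\nu_m)$ ending at $\nu$, with $m\ge0$, in which $\kappa$ is dense or is the input, and none of $\nu_1,\dots,\nu_m$ is dense. Let $w_\pi$ be the product of the weights on $\pi$. Put $P_\pi=P_{\nu_1}\cdots P_{\nu_m}$ and define $\hat P_\pi$ likewise. For $m=0$, the product is one and the kernels are identities. Expanding (A.1) and (A.2) backwards, until a dense node or the input is reached, gives
$$\langle\psi,h_\nu\rangle=\sum_\pi w_\pi\langle P_\pi\psi,h_\kappa\rangle,\qquad\beta_\nu=\sum_\pi|w_\pi|\,\beta_\kappa\hat P_\pi .$$
Let $G(\xi)=\mathbf 1_{3I}(z)\zeta_j(\xi)$. It is enough to prove, for each path and with $\bar G=\hat P_\pi G$, that
$$|\langle P_\pi\psi,h_\kappa\rangle|\le\Big(\frac32+\frac A2\Big)r\int\bar G\,d\beta_\kappa .\tag{A.6}$$

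Let $v=P_\pi\mathbf 1_{3I}$ be the probability of ending in $3I$. Then $|P_\pi\psi|\le rv/2$. Let $F$ be the set of points at which $a_{\nu_i}\ge0$ for all hidden nodes among $\nu_1,\dots,\nu_m$. A particle starting in $F$ never jumps. A particle starting outside $F$ jumps at least once, so its final label is not dense. If a particle lies in $3I$ and its label is not dense, then $j$ is porous for it and $G=1$. Consequently,
$$\bar G(\xi)=v(z)\ \text{ if }z\notin F,\qquad\bar G(\xi)\ge v(z)\zeta_j(\xi)\ \text{ for every }\xi .\tag{A.7}$$

If $\kappa$ is the input, the initial labels are not dense either. Then $\bar G=v$ on the support of $\beta_\kappa$, and (A.6) follows from (A.3).

Now let $\kappa$ be dense. Put $\rho(y)=\operatorname{dist}(y,F\cap I)$, which is infinite if $F\cap I$ is empty, and let $U=\{\rho\le r/2\}$. We have
$$v\ge1/2\quad\text{on }U .\tag{A.8}$$
Indeed, $\chi=(1-\operatorname{dist}(\cdot,I)/r)_+$ is at most $\mathbf 1_{3I}$, while $P_\pi\chi$ is $(1/r)$-Lipschitz and equals one on $F\cap I$.

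Define $\theta=\psi\cdot(1-4\rho/r)_+$. This function is 3-Lipschitz, and $\theta=\psi=P_\pi\psi$ on $F$. By (A.8), $|\theta|\le rv$ everywhere. Hence $|P_\pi\psi-\theta|\le\frac32rv\,\mathbf 1_{\mathbb R\setminus F}$, and (A.3) and (A.7) give
$$|\langle P_\pi\psi-\theta,h_\kappa\rangle|\le\frac32\,r\int\bar G\,d\beta_\kappa .\tag{A.9}$$

It remains to bound $\langle\theta,h_\kappa\rangle$. Let $\mathcal J$ be the set of components of $\mathbb R\setminus Z_\kappa$ on which $\theta$ is not identically zero. Each $J\in\mathcal J$ meets $I$, so $|J|\le\eta r$ by density. Let $\Theta$ equal the chord of $\theta$ on each $J\in\mathcal J$, and equal $\theta$ elsewhere. It is continuous, piecewise linear and compactly supported. Its kinks lie in $Z_\kappa$, where $h_\kappa$ vanishes. Integration by parts therefore gives $\langle\Theta,h_\kappa\rangle=0$. Also,
$$\theta-\Theta=\sum_{J\in\mathcal J}\theta_J,$$
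where $\theta_J$ is 6-Lipschitz and vanishes outside $J$.

Let $J^*$ be the closed interval concentric with $J$ whose length $\ell_J$ is the power of two in $[|J|,2|J|)$. Then $\ell_J\le\eta r$. The interval $J$ contains a point with $\rho<r/4$, and every point of $3J^*$ is within $2\ell_J$ of it. Thus $3J^*\subset U$. The definition of $A$, applied to $\kappa$, $J^*$ and $\theta_J/6$, together with (A.4), yields
$$|\langle\theta_J,h_\kappa\rangle|\le6A\sqrt{r\ell_J}\int_{z\in3J^*}\zeta_j\,d\beta_\kappa .$$

Fix $z$ and $\ell$. The intervals $J$ with $\ell_J=\ell$ and $z\in3J^*$ are disjoint, longer than $\ell/2$, and contained in $[z-2\ell,z+2\ell]$. There are at most eight of them. Therefore
$$\sum_{J:\,z\in3J^*}\sqrt{\ell_J}\le\frac{8\sqrt{\eta r}}{1-2^{-1/2}}\le28\sqrt{\eta r}.$$
Summing over $J$, and using (A.7) and (A.8),
$$|\langle\theta,h_\kappa\rangle|\le168A\sqrt\eta\;r\int_{z\in U}\zeta_j\,d\beta_\kappa\le336A\sqrt\eta\;r\int\bar G\,d\beta_\kappa .$$
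Since $336\sqrt\eta<1/2$, this and (A.9) prove (A.6), and hence (A.5).

For a dyadic interval $I$, the quantity $|I|\,\omega_f(I)$ equals $|\langle\psi,f\rangle|$ for some admissible $\psi$. To obtain one, let $a$ be a median of $f'$ on $I$ and take $\psi'=\operatorname{sign}(f'-a)$ on $I$. On the set $\{f'=a\}\cap I$, use a constant in $[-1,1]$ that makes $\int_I\psi'=0$. Thus, for $I$ of generation $j$,
$$\omega_f(I)\le3\int_{z\in3I}\zeta_j\,d\beta_{\rm out}.\tag{A.10}$$

**Step 3: Intervals with many porous scales are rare.** Fix a node $\lambda$. Call a dyadic interval $\Delta$ *marked* for $\lambda$ if it meets $Z_\lambda$ and $7\Delta$ contains an open interval of length $\eta|\Delta|$ that misses $Z_\lambda$. Its *rank* is the number of marked intervals containing it, itself included. Let $b_k$ be the total length of the marked intervals of rank $k$. Intervals of equal rank have disjoint interiors, so $b_k\le1$.

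For marked $\Delta$, let $X_\Delta$ be the middle half of an open interval as in the definition. Then $|X_\Delta|=\eta|\Delta|/2$, and every $y\in X_\Delta$ satisfies
$$\eta|\Delta|/4\le\operatorname{dist}(y,Z_\lambda)\le4|\Delta| .$$
For a given $y$ this leaves at most $25$ generations. Each has at most $8$ intervals with $y\in7\Delta$. So no point lies in more than $200$ of the sets $X_\Delta$. If $\Delta\subset\Delta_0$, then $X_\Delta\subset7\Delta_0$. Hence, for every dyadic $\Delta_0$,
$$\sum_{\Delta\subset\Delta_0,\ \Delta\text{ marked}}|\Delta|\le\Lambda|\Delta_0|,\qquad\Lambda:=2800/\eta .$$
Every marked interval of rank at least $k$ lies in one of rank $k$. The tail sums $t_k=\sum_{i\ge k}b_i$ therefore satisfy $t_k\le\Lambda b_k$. It follows that $t_{k+1}\le(1-1/\Lambda)t_k$, and
$$b_k\le\Lambda(1-1/\Lambda)^{k-1}.\tag{A.11}$$

**Step 4: Summing over scales.** Put a dyadic interval $I$ in $\mathcal B$ if, for some node $\lambda$, the interval $3I$ meets an interval $\Delta$ that is marked for $\lambda$, has rank $k>R$, and satisfies
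$$|\Delta|\le|I|\le k^4|\Delta| .$$
One such $\Delta$ accounts for at most five intervals $I$ of each admissible length, and thus for total length at most $10k^4|\Delta|$. At most $N+1$ nodes have $Z_\lambda\neq\emptyset$. By (A.11),
$$\sum_{I\in\mathcal B}|I|\le10(N+1)\sum_{k>R}k^4b_k\le C_0Ne^{-c_0R},\qquad c_0=\frac1{2\Lambda}.$$

Fix a particle $\xi=(z,\lambda)$, and choose nested dyadic intervals $\Delta_0\supset\Delta_1\supset\cdots$ containing $z$, one from each generation. Let $m_1<m_2<\cdots$ be the generations at which they are marked for $\lambda$. Then $\Delta_{m_k}$ has rank $k$. Every integer that is porous for $\xi$ is one of the $m_k$, because $[z-3\cdot2^{-m},z+3\cdot2^{-m}]\subset7\Delta_m$.

Suppose that $I\notin\mathcal B$ has generation $j$ and that $z\in3I$. Write $j^*=m_k$, so that $\zeta_j(\xi)=2^{-(m_k-j)/2}$. If $k>R$, the definition of $\mathcal B$ forces $2^{m_k-j}>k^4$, and hence $\zeta_j(\xi)<k^{-2}$.

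For fixed $k$, the values $\zeta_j(\xi)$ are distinct terms of a geometric sequence with ratio $2^{-1/2}$, so their sum is at most four times the largest. For fixed $j$, at most four intervals $I$ have $z\in3I$. Writing $j(I)$ for the generation of $I$, we obtain
$$\sum_{I\notin\mathcal B,\ z\in3I}\zeta_{j(I)}(\xi)\le16\Big(R+\sum_{k>R}k^{-2}\Big)\le32R .$$
Summing (A.10) now gives $\sum_{I\notin\mathcal B}\omega_f(I)\le3\cdot32R\cdot2K=192KR$. ∎

### Proof of Theorem 4.1.1

First let $d=1$ and $g\in\mathcal C^2([0,1])$. Put $\varphi(t)=t^2(1-t)^2$. On $[0,1]$ we have $|\varphi'|\le1$, $|\varphi''|\le2$ and $\int\varphi=1/30$. For a dyadic interval $I=[s,s+r]$, let $\psi_I(t)=r\varphi((t-s)/r)$ on $I$ and zero elsewhere. Set
$$\tau(I):=\frac1r\Big|\int\psi_I\,g''\Big| .$$
Both $\psi_I$ and $\psi_I'$ vanish at the endpoints of $I$. Hence
$$\int\psi_Ig''=-\int\psi_I'f'+\int\psi_I''(g-f).$$
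Since $|\psi_I'|\le1$ and $\int\psi_I'=0$, this gives
$$\tau(I)\le\omega_f(I)+2r^{-2}\int_I|f-g| .\tag{A.12}$$

Assume now that $|g''|\ge\mu>0$ on $[0,1]$, so that $\tau(I)\ge\mu|I|/30$. Let $\varepsilon=\|f-g\|_1$, which is positive. We may assume $\varepsilon\le1$. Constants below depend only on $\mu$.

*The bound in terms of depth.* Layer $u$ splits each interval on which all earlier nodes are affine into at most $H_u+1$ parts. So $f$ has at most $Q=(1+N/L)^L$ linear pieces. Choose $j$ with $2Q\le2^j<4Q$. At least half of the intervals of generation $j$ have $\omega_f(I)=0$. Summing (A.12) over them gives $\mu/60\le32Q^2\varepsilon$. Since $\Phi\ge\ln2$,
$$\ln(1/\varepsilon)\le C\,\Phi(N,L).\tag{A.13}$$

*The bound in terms of path norm.* Let $m=\lfloor\log_4(1/\varepsilon)\rfloor$. Sum (A.12) over the intervals outside $\mathcal B$ of generation less than $m$. Theorem 4.1.2 gives
$$\sum_{I\notin\mathcal B,\ j(I)<m}\tau(I)\le192MR+\varepsilon4^m\le192MR+1 .\tag{A.14}$$
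The left side is at least $\frac\mu{30}(m-C_0Ne^{-c_0R})$. If $M\le N$, take $R=1+c_0^{-1}\ln(N/M)$ to obtain
$$\ln(1/\varepsilon)\le CM\big(1+\ln(N/M)\big)\le C'\,\Phi(N,M).$$
If $M>N$, the same conclusion follows from (A.13), since $\Phi(N,L)\le N\le\Phi(N,M)/\ln2$. Together, the two bounds prove the theorem for $g$.

Now let $f_0$ satisfy Assumption 3.1. Its second derivative in some unit direction $\boldsymbol e$ is nonzero at some interior point. Hence the cube contains a cylinder $\{\boldsymbol x+\delta t\boldsymbol e:\boldsymbol x\in X,\ 0\le t\le1\}$, with $0<\delta\le1$, on which the functions $g_{\boldsymbol x}(t)=f_0(\boldsymbol x+\delta t\boldsymbol e)$ satisfy $|g_{\boldsymbol x}''|\ge\mu$ for a common $\mu>0$. Here $X$ is a $(d-1)$-dimensional ball orthogonal to $\boldsymbol e$, or a point if $d=1$.

Restricting the network to one of these segments gives a network with one input and the same hidden nodes. Its path norm is at most $M$, because $|\delta e_i|\le1$ for all $i$. Apply the one-dimensional bound and integrate over $X$. The volume of the cylinder is absorbed into $C$, since $\Phi\ge\ln2$. The last assertion of the theorem follows from (3.1). ∎

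### Proof of Lemma 4.2.1

For $x\in[0,1]$, define
$$T(x)=q\sum_{i=0}^{q-1}(-1)^i\Big[\frac1q-\Big(\frac1q-\Big(x-\frac iq\Big)_+\Big)_+\Big],\qquad 
Y(x)=\Big(1-\frac1q\Big)x_+-\frac2q\sum_{i=1}^{q-1}\Big(x-\frac iq\Big)_+ .$$
On $[i/q,(i+1)/q]$, the function $T$ equals $qx-i$ for even $i$ and $1-(qx-i)$ for odd $i$. The function $Y$ is the linear interpolant of $b(x)=x(1-x)$ at the multiples of $1/q$. Since $b(1-t)=b(t)$, we have $b=Y+q^{-2}\,b\circ T$. Writing $T^j$ for the $j$-th iterate, it follows that
$$S_{q,k}(x):=x-\sum_{j=0}^{k-1}q^{-2j}\,Y(T^jx)=x^2+q^{-2k}\,b(T^kx).$$
This proves the error bound. It also shows that $x^2\le S_{q,j}(x)\le x$ for every $j\ge0$.

Layer $2j+1$ contains the $q$ nodes $(T^jx-i/q)_+$, of which $Y(T^jx)$ is a linear combination. Layer $2j+2$ contains the $q$ nodes $(1/q-(T^jx-i/q)_+)_+$, of which $T^{j+1}x$ is an affine combination. One further node in each layer carries the nonnegative partial sum. This uses $2k-1$ layers.

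Let $c_j$ be the cost of $T^jx$. Then $c_0=1$ and $c_{j+1}\le q^2(c_j+2)$, so
$$q^{-2j}c_j\le1+2\sum_{i\ge0}q^{-2i}\le4 .$$
The term $q^{-2j}Y(T^jx)$ costs at most $3q^{-2j}(c_j+1)\le15$. The total cost is at most $1+15k\le16k$. ∎

### Proof of Theorem 4.2.1

The lower bound is Theorem 4.1.1. For the upper bound, write $f_0$ as an affine function plus a linear combination of the squares $((x_i+x_j)/2)^2$, $i\le j$. Replace each square by $S_{q,k}$. For some $C_1\ge1$ depending on $f_0$, the resulting network has depth $2k-1$, size at most $C_1kq$, cost at most $C_1k$, and uniform error at most $C_1q^{-2k}$.

Suppose $N,M\ge2C_1$, and choose
$$D'=\min(D,N),\qquad k=\max\big(1,\lfloor D'/(2C_1)\rfloor\big),\qquad q=\lfloor N/(C_1k)\rfloor .$$
By Remark 3.1, the function lies in $\mathcal F(N,L,M)$. Moreover, $k\ge D'/(4C_1)$ and $q\ge\max(2,N/(2C_1D'))$. Therefore
$$k\ln q\ge c\,\Phi(N,D')\ge c\ln2\cdot\Phi(N,D).$$
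Since $\Phi(N,D)\ge\ln(1+N)$, the factor $C_1$ in the error is absorbed once $N$ is large enough. ∎

### Proof of Lemma 4.3.1

Write $S=S_{q,k}$. For $s,t\in[0,1]$, the expression $2S((s+t)/2)-S(s)/2-S(t)/2$, clipped to $[0,1]$, is within $q^{-2k}$ of $st$. Iterating this product gives networks for $t^m$, $3\le m\le k$, with error at most $kq^{-2k}$, size at most $C_kq$, and depth and cost at most $C_k$. For $t^2$ we use $S$ itself.

For $0\le i<q$, let $y_i(x)=1-(1-(qx-i)_+)_+$. This is $qx-i$ clipped to $[0,1]$, and its cost is at most $3q$. Telescoping and Taylor's theorem give
$$g(x)=g(0)+\sum_{i=0}^{q-1}\Big[g\Big(\frac{i+y_i}q\Big)-g\Big(\frac iq\Big)\Big]=g(0)+\sum_{m=1}^k\sum_{i=0}^{q-1}\frac{g^{(m)}(i/q)}{m!\,q^m}\,y_i^m+e(x),$$
with $|e|\le Bq^{-k}$. Put $V=\int_0^1|g''|$.

The terms with $m=1$ add up to
$$g'(0)\,x_++\sum_{i=1}^{q-1}\Big[g'\Big(\frac iq\Big)-g'\Big(\frac{i-1}q\Big)\Big]\Big(x-\frac iq\Big)_+ ,$$
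which is computed exactly at cost at most $|g'(0)|+2V$.

In the other terms, replace each power by its network. The terms with $m=2$ cost at most
$$\sum_{i=0}^{q-1}\frac{|g''(i/q)|}{2q^2}\cdot16k\cdot3q\le24k\,(V+B/q).$$
The terms with $m\ge3$ cost at most $kq\cdot Bq^{-3}\cdot C_k\cdot3q$, which is a constant depending on $k$ times $B/q$. Since $2+24k\le25k$, the total cost is as claimed.

The replacements add an error of at most $C_kBq^{-2k}$. After padding to a common depth, the size is at most $C_kq^2$. ∎

### Proof of Theorem 4.3.1

The lower bound for general $d$ is Theorem 4.1.1.

Let $d=1$, $g=f_0$ and $V=\int_0^1|g''|>0$. Inequality (A.14) does not use a lower bound on $|g''|$. By uniform continuity of $g''$, the sum of $\tau(I)$ over generation $j$ tends to $V/30$. Also, $\tau(I)\le\|g''\|_\infty|I|$. Take $R=1+c_0^{-1}\ln N$, so that $\sum_{I\in\mathcal B}|I|\le C_0$. The left side of (A.14) is then at least $mV/40-C_g$, where $C_g$ depends only on $g$. Hence, for large $N$,
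$$\ln(1/\varepsilon)\le C\,(M/V)\ln N$$
with an absolute constant $C$.

For the upper bound when $d=1$, take $M_0\ge\max\big(100V,\ 2(|g(0)|+|g'(0)|+1)\big)$. Apply Lemma 4.3.1 with $k=\lfloor M/(50V)\rfloor$ and $q=\lfloor(N/C_k)^{1/2}\rfloor$. For large $N$, the cost is at most $M$ and the error is at most $N^{-k/3}\le N^{-M/(300V)}$.

For general $d$ we reduce to ridge functions by a Fourier expansion, following Barron (1993). After multiplication by a cutoff, $f_0$ extends to a smooth $2\pi$-periodic function. On the cube, therefore,
$$f_0(\boldsymbol x)=\sum_{\boldsymbol m\in\mathbb Z^d}\alpha_{\boldsymbol m}\cos(\boldsymbol m\cdot\boldsymbol x+\phi_{\boldsymbol m}),$$
where $\alpha_{\boldsymbol m}$ decays faster than every power of $|\boldsymbol m|=\sum_i|m_i|$. For $\boldsymbol m\ne0$, the cosine has the form $\cos(|\boldsymbol m|t+\phi)$, where
$$t=\frac1{|\boldsymbol m|}\Big(\boldsymbol m\cdot\boldsymbol x+\sum_i(-m_i)_+\Big)\in[0,1]$$
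has cost at most $2$.

Keep the constant term, discard the terms with $|\boldsymbol m|>q$, and apply Lemma 4.3.1 to the others with $B\le|\boldsymbol m|^{k+1}$. The resulting network has depth at most $C_k$, size at most $C_k'q^{d+2}$ and error at most $C_k'q^{-k}$, where $C_k'$ depends on $k$ and $f_0$. Its cost is at most
$$|\alpha_0|+2\sum_{\boldsymbol m\neq0}|\alpha_{\boldsymbol m}|\Big(1+|\boldsymbol m|+25k|\boldsymbol m|^2+\frac{C_k|\boldsymbol m|^{k+1}}q\Big)\le C_2k+\frac{C_k'}q ,$$
where $C_2$ depends only on $f_0$. Take $M_0\ge\max(1,4C_2)$, $k=\lfloor M/(2C_2)\rfloor$ and $q=\lfloor(N/C_k')^{1/(d+2)}\rfloor$. For large $N$, the cost is at most $M$ and the error is at most $N^{-k/(d+3)}$. ∎

### Proof of Corollary 4.4.1

(i) Theorem 4.1.1 holds for every realization of $\hat f_n$. Hence $\Phi(N_n,D_n)\ge c\ln n$ for large $n$, and both claims follow from (3.1).

(ii) If $D_n$ is bounded along a subsequence and $N_n=n^{o(1)}$, then Theorem 4.1.1 gives $E_2\ge n^{-o(1)}$ along it. Conversely, suppose $D_n\to\infty$. For each fixed $M\ge M_0$, eventually $M_n\ge M$ and $L_n\ge L_M$. By Theorem 4.3.1, the least size that achieves error $n^{-a}$ is then eventually at most $\lceil n^{a/(cM)}\rceil$. As $M$ is arbitrary, this least size is $n^{o(1)}$.

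(iii) A network of size $N$ has $N\le W\le(N+1)(N+d+1)$. Let $C\ge1$ be as in Theorem 4.1.1. If $N\le n^{1/(4CM)}$, the squared error is at least $4^{-CM}n^{-1/2}$. Otherwise $W/n\ge n^{-1+1/(4CM)}$. This proves the lower bound.

For the upper bound, apply Theorem 4.3.1 with $N=\lceil n^{1/(2cM)}\rceil$. The squared approximation error is at most $1/n$, and so $\mathcal R_n(M)\le n^{-1+2/(cM)}$ for large $n$. ∎
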